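# The Optimal Size of Neural Networks for Nonlinear Variational PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are used to solve high-dimensional PDEs in the hope that a concisely described equation has a concisely described solution. We determine how far this hope is justified for uniformly convex variational problems on the cube. Let $\kappa$ be the condition number of the Lagrangian $L$. For an explicit range of parameters, we show that the worst-case size of a network built from ReLU units and copies of $\nabla L$ that approximates the solution and its gradient to accuracy $\epsilon$ is
$$d^{\,\Theta(\sqrt\kappa\,\log(1/\epsilon))}.$$
The upper bound needs no Barron regularity or other structure. It replaces a bound of Marwah, Lipton, Lu and Risteski, which is exponential in a power of $1/\epsilon$, by a quasi-polynomial one. The lower bound is unconditional and holds at every depth, even when the weights depend arbitrarily on the equation. We also construct Lagrangians with $\kappa=d^3$ that have small ReLU networks, but whose minimizers have none unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

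## 1 Introduction

Grid-based PDE solvers need a number of unknowns exponential in the dimension $d$. Neural solvers instead minimize an energy over the parameters of a network. Whatever the training method, this can be efficient only if some small network is close to the solution.

Marwah, Lipton, Lu and Risteski [1] studied this representational problem for nonlinear Euler–Lagrange equations. They assume that composition with the derivatives of the Lagrangian takes Barron norm $b$ to at most $B_Lb^p$. They obtain networks of size $(dB_L)^{O(\max\{p\log(1/\epsilon),\,p^{\log(1/\epsilon)}\})}$. This is quasi-polynomial for $p=1$, which covers linear equations, and exponential in a power of $1/\epsilon$ for $p>1$. It leaves open whether the Barron assumption is needed, whether this loss is real, and whether a polynomial bound is possible. All three are parts of one question:

*How much larger than the network describing a convex variational problem must the network describing its solution be?*

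We answer it up to a constant factor in the exponent, simultaneously in the dimension, the accuracy and the condition number. The exponent is $\sqrt\kappa\log(1/\epsilon)$, the iteration count of accelerated first-order optimization. Unrolling such a method costs a factor polynomial in $d$ per iteration, and in the worst case no other construction does better.

## 2 Overview of Results

Let $\Omega=(0,1)^d$. Write $\xi=(y,z)\in\mathbb R\times\mathbb R^d$, and let $\nabla L$ denote the gradient in $\xi$.

**Definition 1 (Lagrangians).** For $\kappa,K\ge2$, the class $\mathcal L(d,\kappa,K)$ consists of the functions $L:\bar\Omega\times\mathbb R^{1+d}\to\mathbb R$ with $L(x,0)=0$ such that

1. $L(x,\xi)-\frac12|z|^2$ and $\frac\kappa2|\xi|^2-L(x,\xi)$ are convex in $\xi$;
2. $|\nabla L(x,0)|\le1$;
3. $|\nabla L(x,\xi)-\nabla L(x',\xi)|\le K|x-x'|(1+|\xi|)$.

Condition 1 is the Hessian bound of [1], with $\kappa=\Lambda/\lambda$. Condition 2 fixes the scale, and a source term $-f(x)y$ is treated as part of $L$. The energy
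$$\mathcal E(u)=\int_\Omega L(x,u,\nabla u)\,dx$$
has a unique minimizer $u^\star\in H_0^1(\Omega)$. It is the weak solution of $-\operatorname{div}\partial_zL+\partial_yL=0$ with zero boundary values.

**Theorem 1 (Informal).** *If $\log K$ is polynomial in $d$, then $d^{O(\sqrt\kappa\log(1/\epsilon))}$ ReLU units and copies of $\nabla L$ suffice to approximate $(u^\star,\nabla u^\star)$ within $\epsilon$. For some $L$, $d^{\Omega(\sqrt\kappa\log(1/\epsilon))}$ are necessary.*

Section 5 gives the precise statements and parameter ranges. For the lower bound we build a material with $k\asymp\sqrt\kappa\log(1/\epsilon)$ nested length scales. On each scale the solution oscillates in hidden directions. The Lagrangian discloses a few bits about these directions only when it is evaluated near the directions of the next finer scale. Each scale therefore requires solving $d^{\Omega(1)}$ independent problems on the next.

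## 3 Related Work

Unrolling an iteration in function space gave quasi-polynomial bounds for linear elliptic equations in [2, 3], and [1] extended the method to nonlinear ones. Later Barron-space results treat linear equations under a smallness condition [4], Hamilton–Jacobi–Bellman equations [5], and Dirichlet data for the Laplacian [6]. Multilevel Picard methods give polynomial-size networks for semilinear heat equations [7]. Beretti et al. [8] recently proved polynomial tractability for such equations with gradient-dependent nonlinearities. In [4–8] the highest derivatives enter linearly. We know of no earlier quasi-polynomial bound for the class in Definition 1, and of no superpolynomial lower bound for it at unrestricted depth.

Several of our ingredients are known. The iteration is Peaceman–Rachford splitting [9, 10], called the Eyre–Milton scheme in homogenization [11]. The sampling schedule follows the multilevel idea in [7], and Lemma 3 uses domain variations as in Savaré [12].

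The lower bound combines the chain functions of convex optimization [13, 14], the tree structure of recursive Fourier sampling [15], and sequential laminates [16]. Handling equation-dependent weights through many independent instances is a device from the study of algorithms with advice; see [17]. The hardness result uses the arithmetization of $\mathsf{PSPACE}$ [18, 19] and self-correction, as in [20]. The new step is to realize these recursions in a scalar convex energy while losing very little amplitude per level.

## 4 Notation and Definitions

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|$ for the $L^2(\Omega)$ norm, and $Ju=(u,\nabla u)$. The constants $c,C>0$ are absolute unless stated otherwise, and may change between occurrences.

**Definition 2 (Networks).** A *ReLU network* is a sequence of real-valued nodes, starting with the inputs. Each later node is an affine function of earlier nodes or the positive part of an earlier node. Some nodes are designated as outputs.

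An *$L$-network* may also append the components of $\nabla L(\mathrm{pr}\,x',\xi)$, where $x'$ and $\xi$ are tuples of earlier nodes and $\mathrm{pr}$ is the projection onto $\bar\Omega$.

A network has *size* at most $N$ if it has at most $N$ nodes and all coefficients lie in $[-2^N,2^N]$. We let $N(L,\epsilon)$ be the least size of an $L$-network $\Phi$ with $\|\Phi-Ju^\star\|\le\epsilon$.

Both the architecture and the weights may depend on $L$ in any way.

## 5 Main Results

**Theorem 2 (Upper bound).** *For every $L\in\mathcal L(d,\kappa,K)$ and $0<\epsilon\le1/2$,*
$$N(L,\epsilon)\le N_+:=\big(d\kappa\log(K/\epsilon)\big)^{C\sqrt\kappa\,\log(\kappa/\epsilon)}.$$
*Moreover, suppose a ReLU network of size $S$ approximates $\nabla L$ within $\epsilon/(512\sqrt\kappa)$ on $\bar\Omega\times\{|\xi|\le N_+\}$. Then some ReLU network $\Phi$ of size $SN_+$ satisfies $\|\Phi-Ju^\star\|\le\epsilon$.*

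**Theorem 3 (Lower bound).** *Let $d\ge C$, $\kappa\ge2$, $0<\epsilon\le c/\kappa$ and $\sqrt\kappa\log(1/\epsilon)\le d^{1/12}$. Then some $L\in\mathcal L(d,\kappa,2^d)$ satisfies*
$$N(L,\epsilon)\ge d^{\,c\sqrt\kappa\,\log(1/\epsilon)}.$$

**Theorem 4 (Lagrangians with small networks).** *Let $\mathsf A\in\mathsf{PSPACE}$. For all large $n$ there are $d=n^{O(1)}$ and $L\in\mathcal L(d,d^3,2^d)$ with the following properties, where the implied constants and $C$ may depend on $\mathsf A$.*

*(a) For every $B\ge2$, a ReLU network of size $(d\log B)^{C}$ approximates $\nabla L$ within $1/B$ on $\bar\Omega\times\{|\xi|\le B\}$.*

*(b) If a ReLU network $\Phi$ of size $S$ satisfies $\|\Phi-u^\star\|\le d^{-C}$, then $\mathsf A$ has Boolean circuits of size $S^{C}$ on inputs of length $n$.*

*Remark 1:* In the range of Theorem 3, the two bounds give
$$\sup_{L\in\mathcal L(d,\kappa,2^d)}\log N(L,\epsilon)\asymp\sqrt\kappa\,\log(1/\epsilon)\,\log d .$$
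Already for $\kappa=2$ and $\epsilon=1/d$, the optimal size is $d^{\Theta(\log d)}$. So there is no bound polynomial in $d$ and $1/\epsilon$ for this class.

*Remark 2:* Unlike [1], Theorem 2 uses deep networks and does not bound a Barron norm. In return, it needs no Barron assumption, and errors in $\nabla L$ are not amplified exponentially by the iteration.

*Remark 3:* The Lagrangian in Theorem 3 is random and need not have a small ReLU network. Theorem 4 addresses this. Its minimizers have no polynomial-size approximations, even in $L^2$, for $\mathsf{PSPACE}$-complete $\mathsf A$, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. If $\mathsf A$ requires circuits of size $2^{n^{\Omega(1)}}$, they require size $2^{d^{\Omega(1)}}$.

*Remark 4:* A ReLU network of linear size can have an exponential Lipschitz constant, so $\log K$ is the natural parameter for data described by networks. Both lower bounds use rapid oscillation in $x$. They do not exclude a polynomial bound when $\kappa$ is fixed and $K$ itself is polynomial in $d$.

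## 6 Proof of Main Results

Section 6.1 proves the upper bound. Section 6.2 gives two tools for prescribing a minimizer, which Sections 6.3 and 6.4 use for the lower bounds. The lemmas are proved in the appendices.

### 6.1 Unrolling an Accelerated Iteration

Set $\tilde L=L+\frac12y^2+(x_1-\frac12)yz_1$. The added term integrates to zero on $H_0^1$, so $\mathcal E$ is unchanged. The Hessian of $\tilde L$ lies between $\frac12I$ and $2\kappa I$.

Let $A=\nabla\tilde L$ and $U=Ju^\star$, and let $\Pi$ be the orthogonal projection of $L^2(\Omega;\mathbb R^{1+d})$ onto $JH_0^1$. For each $x$ define
$$\mathcal R=(I+\kappa^{-1/2}A(x,\cdot))^{-1},\qquad \mathcal C=2\mathcal R-I .$$

**Lemma 1 (Contraction).** *The map $\mathcal R$ is 1-Lipschitz with $|\mathcal R(w)|\le|w|+1$, and $\mathcal C$ is $\rho$-Lipschitz with $\rho=\frac{2\sqrt\kappa-1}{2\sqrt\kappa+1}$. We have $\|U\|\le2$. The field $w^\star=U+\kappa^{-1/2}A(U)$ satisfies*
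$$\mathcal Rw^\star=U=\Pi\,\mathcal Cw^\star,\qquad \|w^\star\|=\|\mathcal Cw^\star\|\le7\sqrt\kappa .$$

Thus $w^\star$ is the fixed point of the contraction $(2\Pi-I)\mathcal C$. Since $\Pi$ is a singular integral, we smooth it before sampling. Let $(\varphi_l,\lambda_l)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$, and put
$$\Pi_tg=\sum_l\frac{e^{-t(1+\lambda_l)}}{1+\lambda_l}\langle g,J\varphi_l\rangle J\varphi_l .$$
Then $0\preceq\Pi_t\preceq I$ and $\Pi_t\Pi=\Pi_t$.

For $g=(g_0,\dots,g_d)$, let $g^e$ be the following 2-periodic extension: $g_0$ is odd in every variable, and $g_j$ is even in $x_j$ and odd in the other variables.

**Lemma 2 (Sampling).** *Let $t\le1/2$ and $\sigma=Cd\log(1/t)$. For every $g$ and $M$ there are shifts $h_l\in[0,2]^d$ and matrices $B_l$ with $|B_l|\le\sigma/M$ such that*
$$\Big\|\sum_{l=1}^MB_l\,g^e(\cdot+h_l)-\Pi_tg\Big\|\le\sigma M^{-1/2}\|g\|.$$

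**Lemma 3 (Smoothing error).** *If $\eta\le1/2$ and $t=(\eta/(d\kappa K))^C$, then $\|\Pi_tU-U\|\le\eta$.*

**Proof of Theorem 2.** Put $\bar\rho=(1+\rho)/2$ and $E_j=7\sqrt\kappa\,\bar\rho^{\,j}$. Let $n$ be the least integer with $E_n\le\epsilon/4$. Then
$$n\le C\sqrt\kappa\log(\kappa/\epsilon),\qquad E_n\ge\epsilon/8,\qquad \bar\rho-\rho\ge1/(4\sqrt\kappa).$$
Take $\eta=\epsilon/(256\sqrt\kappa)$, and take $t$ and $\sigma$ from Lemmas 3 and 2. Set $M=\lceil128^2\sigma^2\kappa\rceil$ and $B=(C\sigma n)^{n+1}$.

*The pointwise map.* The point $\mathcal R(w)$ minimizes $\kappa^{-1/2}\tilde L(x,\xi)+\frac12|\xi-w|^2$. Gradient descent from $0$ with step $s=1/(1+2\sqrt\kappa)$ contracts by $1-s$. After $C\sqrt\kappa\log(B/\eta)$ steps it gives an $L$-network $\hat{\mathcal R}$ with $|\hat{\mathcal R}-\mathcal R|\le\eta$ for $|w|\le B$.

This remains true if $\nabla L$ is evaluated with error $\eta/2$ on $|\xi|\le2B+3$, because each step then adds at most $s\eta/2$. The rest of the proof therefore covers both assertions. Let $\hat{\mathcal C}=2\hat{\mathcal R}-I$.

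*The iteration.* Set $w_0=0$, $F_{-1}=0$, and
$$F_j=\hat{\mathcal C}w_j,\qquad w_{j+1}=-F_j+2\sum_{i=0}^jS_{j,i}.$$
Here $S_{j,i}$ is the approximation of $\Pi_t(F_i-F_{i-1})$ from Lemma 2 with $M^{j+1-i}$ terms. Since $\sup|w_{j+1}|\le(1+4\sigma n)\max_{i\le j}\sup|F_i|$ and $|F_j|\le3|w_j|+4$, all $w_j$ and $F_j$ with $j\le n$ are bounded by $B$.

We show by induction that $\|w_j-w^\star\|\le E_j$. If this holds up to $j$, then $\|F_i-F_{i-1}\|\le4E_i\le4\cdot2^{j-i}E_j$ for $i\le j$. Apart from the sampling errors,
$$w_{j+1}-w^\star=(2\Pi_t-I)(F_j-\mathcal Cw^\star)+2(\Pi_tU-U).$$
Hence
$$\|w_{j+1}-w^\star\|\le\rho E_j+4\eta+8\sigma E_j\sum_{l\ge1}2^{l-1}M^{-l/2}\le\Big(\rho+\frac1{4\sqrt\kappa}\Big)E_j\le E_{j+1}.$$
It follows that $\|\hat{\mathcal R}w_n-U\|\le\epsilon/2$.

*The size.* To evaluate $g^e(x+h)$, fold each coordinate into $[0,1]$, evaluate $g$, and multiply its components by the reflection signs. For $|a|\le2B$ and a sign $e$, the product is $ea=|a+2Be|-2B$. Allow exact sign functions for the moment. The number of nodes needed for $F_j$ is then at most $N_j$, where
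$$N_0=Cd^2\sqrt\kappa\log(B/\eta),\qquad N_{j+1}=N_0+5\sum_{i\le j}M^{j+1-i}N_i .$$
Thus $N_n\le N_0(7M)^n$.

Finally, replace each jump of a sign function by a ramp of width $\omega$, and clip the outputs to $[-2B,2B]$. Each sign is applied to a function of one input coordinate that has at most $2^n$ affine pieces, all of slope $\pm1$. The output therefore changes only on a set of measure $CN_n2^n\omega$. The choice $\omega=c\epsilon^2/(dB^2N_n2^n)$ adds error at most $\epsilon/2$. The number of nodes, the coefficients and $2B+3$ are all at most $N_+$. ∎

### 6.2 Prescribing the Minimizer

The remaining Lagrangians do not depend on $y$. To identify their minimizers, it suffices to exhibit an approximate gradient whose flux is approximately divergence-free.

**Lemma 4.** *Let $L\in\mathcal L(d,\kappa,K)$ be independent of $y$. Suppose that $v\in H_0^1$ and $\operatorname{div}Q=0$, and that $\|\nabla v-P\|\le\delta$ and $\|\nabla_zL(\cdot,P)-Q\|\le\delta$. Then $\|\nabla u^\star-P\|\le(\kappa+2)\delta$.*

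A *grid of order $n$* cuts coordinate $j$ into $n_j\le n$ equal intervals. For $0<\eta<1$, its *cutoff* is
$$\zeta(x)=\min\Big\{1,\ \frac{2d}\eta\min_j\operatorname{dist}(n_jx_j,\mathbb Z)\Big\}.$$
This function vanishes on all cell boundaries, is $(2dn/\eta)$-Lipschitz, and equals 1 outside a set of measure $\eta$.

**Lemma 5.** *Let $\phi$ be Lipschitz on each cell of a grid of order $n$, with cellwise gradient $P$. Suppose $|P|\le B$ and $|\phi|\le B/R$, where $R\ge dn/\eta^2$. Then $\zeta\phi\in H_0^1$ and $\|\nabla(\zeta\phi)-P\|\le3B\sqrt\eta$.*

### 6.3 The Matching Lower Bound

**Parameters.** Put
$$\beta=\frac{\sqrt\kappa}{100},\qquad \nu=\frac\beta{\beta+2},\qquad\theta=\frac{1-\nu}{16},\qquad\lambda=\kappa-1 .$$
Let $k$ be the largest integer with $\nu^{k-1}/(2\beta+4)\ge20\epsilon$. Since $\log(1/\nu)\asymp\kappa^{-1/2}$ and $\epsilon\le c/\kappa$, we have $k\ge1$ and $k\asymp\sqrt\kappa\log(1/\epsilon)$.

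Define $\mu_i=\nu^{k+1-i}/2$ and $\alpha_i=\mu_i/\beta$. Then
$$\mu_{i+1}=\mu_i+2\alpha_i,\qquad\alpha_{i-1}=\nu\alpha_i,\qquad20\epsilon\le\alpha_1\le\alpha_k\le\tfrac14.\tag{1}$$
Also set
$$\eta=(\epsilon/d)^{10},\quad m=\lceil\theta^{-4}\log(1/\eta)\rceil,\quad D=\lceil\sqrt d\,\rceil,\quad b=\lceil d^{1/4}\rceil,\quad T=2^b.$$

**Coordinates.** We use one address coordinate and $k$ blocks. Block $i$ consists of coordinates $(\tau_{ij},x_{ij})\in\mathbb R\times\mathbb R^D$ for $1\le j\le m$. This takes $1+km(D+1)\le Cd^{11/12}\log d\le d$ coordinates. The corresponding components of $z$ are denoted $(w_{ij},p_{ij})$. We write $w_i\in\mathbb R^m$ and $p_i\in\mathbb R^{mD}$ for their concatenations over $j$.

Let $n_0=T$, $R_i=\lceil dn_{i-1}/\eta^2\rceil$ and $n_i=\lceil d^2R_i/\eta\rceil$. Cut the address coordinate into $T$ intervals, and each coordinate of block $i$ into $n_i$ intervals.

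These cells form a forest. The $T$ roots, at level 1, are the address intervals. A node at level $i\le k$ has one child for each cell of block $i$. A point $x$ determines a path $v_1,\dots,v_{k+1}$, with boundary points assigned by a fixed rule.

**Secrets and labels.** Each node $v$ at level $i\le k$ receives *secrets* $s_{v,1},\dots,s_{v,m}$. All secrets are independent and uniform in $\{\pm D^{-1/2}\}^D$. Let $g$ be the 1-periodic, mean-zero function
$$g=\frac{\mathbf 1_{[0,\theta)}-\theta}{\sqrt{m\theta(1-\theta)}},\qquad\text{and put}\qquad g_{ij}(x)=g\big(R_i(\tau_{ij}+s_{v_i,j}\cdot x_{ij})\big).$$
The *label* $\gamma(v_{i+1})\in\mathbb R^m$ is the value of $(g_{ij})_j$ at the center of the cell of block $i$. Its $j$th entry takes one of two values and involves only the secret $s_{v_i,j}$.

Let $\mathcal G$ be the set of vectors with entries in the range of $g$ whose number of positive entries is within $\theta^2m$ of $\theta m$. Expanding the products gives
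$$\big||\gamma|^2-1\big|\le\theta,\qquad\gamma\cdot\gamma'\ge-2\theta\qquad(\gamma,\gamma'\in\mathcal G).\tag{2}$$
The second inequality is the reason for using sparse labels. It lets a convex function conceal a label at a relative cost of only $O(\theta)$.

**The Lagrangian.** Put $r_i=(\gamma_j(v_{i+1})\,s_{v_i,j})_{j\le m}$, and define
$$h_i=2\theta|p_i|+\max_{\gamma\in\mathcal G\cup\{0\}}(-\gamma\cdot w_{i-1}),\qquad \ell_i=r_i\cdot p_i-\gamma(v_i)\cdot w_{i-1}-\frac{8\mu_i}\lambda .$$
For $i=1$, omit the terms containing $w_0$. Let $\psi_i=\max(h_i,\ell_i)$ if the labels appearing in $\ell_i$ lie in $\mathcal G$, and let $\psi_i=h_i$ otherwise.

Let $W_i$ be the Moreau envelope
$$W_i(z)=\min_{z'}\Big(\mu_i\psi_i(z')+\frac\lambda2|z-z'|^2\Big),\qquad 1\le i\le k.$$
Let $W_{k+1}=-\mu_{k+1}\gamma(v_{k+1})\cdot w_k$ if that label is in $\mathcal G$, and $W_{k+1}=0$ otherwise. With $\zeta$ the cutoff of the full grid, set
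$$L(x,z)=\tfrac12|z|^2+\zeta(x)\sum_{i=1}^{k+1}W_i(x,z).$$

Let $P$ be the field with components $(w_{ij},p_{ij})=\alpha_ig_{ij}(x)\,(1,s_{v_i,j})$ and all other components zero. Call $x$ *regular* if $\zeta(x)=1$ and $(g_{ij}(x))_j=\gamma(v_{i+1})\in\mathcal G$ for all $i\le k$.

**Lemma 6 (The minimizer).** *For every choice of secrets, $L\in\mathcal L(d,\kappa,2^d)$ and $\|\nabla u^\star-P\|\le\epsilon$. The irregular points have measure at most $(2k+1)\eta$.*

We next describe what an evaluation reveals. A query $(x,z)$ always *opens* its leaf $v_{k+1}$. It opens $v_i$, for $i\le k$, if
$$|s_{v_i,j}\cdot p_{ij}|>\theta|p_{ij}|\quad\text{for some }j.\tag{3}$$
The *response* to the query lists the nodes it opens, with their secrets and labels.

**Lemma 7 (Concealment).** *The query and its response determine $\nabla L(x,z)$.*

Call an opened internal node *lucky* if fewer than $b$ of its children had been opened before the first query that opened it.

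**Lemma 8 (Few lucky nodes).** *A deterministic adaptive strategy that makes at most $4^b$ queries produces at least $l$ lucky nodes with probability at most $2^{-l}$.*

**Proof of Theorem 3.** Let $N=\lfloor b^k/4\rfloor-1$. We show that $N(L,\epsilon)>N$ for some choice of secrets. This suffices, since $N+1\ge d^{k/5}$. We may assume $N\ge d$, because the inputs count as nodes.

Fix the architecture and coefficients of an $L$-network $\Phi$ of size at most $N$, and let $\Phi_z$ be its gradient output. Say that $\Phi$ *succeeds* at $x$ if the query $(x,\Phi_z(x))$ opens the root.

Take $x$ in the first address interval, and evaluate $\Phi$ at its $T$ translates, one in each address interval. Follow each evaluation by the query just described. This uses at most $Tb^k/4\le4^b$ queries.

If a root is opened and its tree contains no lucky node, then at least $b^k$ of its leaves have been opened. Each query opens only one leaf, so there are at most $T/4$ such roots. By Lemma 8, $\Phi$ succeeds at $T/2$ or more of the translates with probability at most $2^{-T/4}$.

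If $\Phi$ succeeds on a set of measure $3/4$, then this event occurs for at least half of the choices of $x$. By Fubini's theorem and Markov's inequality,
$$\Pr\big[\Phi\text{ succeeds on measure at least }3/4\big]\le2\cdot2^{-T/4}.\tag{4}$$

We now take a union bound over networks. The proof of Lemma 6 shows that $\nabla L$ is jointly $2^{d+1}$-Lipschitz. By induction over the nodes, rounding all coefficients toward zero to multiples of $\epsilon2^{-CN^2}$ changes the output by at most $\epsilon$, for every choice of secrets. There are at most $2^{CN^4}$ rounded networks. Since $N^4\le2^{Cd^{1/12}\log d}=o(T)$, (4) allows us to fix secrets for which no rounded network succeeds on measure $3/4$.

Suppose that some network of size $N$ had error at most $\epsilon$. By Lemma 6, its rounding would satisfy $\|\Phi_z-P\|\le3\epsilon$. At a regular point where the rounding fails, its output $p_1$ obeys $|r_1\cdot p_1|\le\theta|r_1||p_1|$. Hence
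$$|p_1-\alpha_1r_1|\ge\alpha_1|r_1|\sqrt{1-\theta^2}\ge10\epsilon .$$
The failure set then has measure at most $9/100+(2k+1)\eta<1/4$, a contradiction. ∎

### 6.4 Lagrangians with Small Networks

We now replace the random secrets by the messages of the honest prover in an interactive proof. The next lemma is a form of the arithmetization in [18, 19].

**Lemma 9.** *For $\mathsf A\in\mathsf{PSPACE}$ and each $n$, there is $k$ with $n\le k\le n^{O(1)}$ such that the following holds for every prime $q>3$. The nodes $v=(a,t_1,\dots,t_{i-1})\in\mathbb F_q^n\times\mathbb F_q^{i-1}$, $1\le i\le k+1$, carry values $F(v)\in\mathbb F_q$ with these properties.*

1. *At the roots, $F(a)$ is the multilinear extension of the indicator of $\mathsf A\cap\{0,1\}^n$.*
2. *At an internal node, $\pi_v(t):=F(v,t)$ is a polynomial of degree at most 3, and $F(v)=\mathrm{op}_v(\pi_v)$.*
3. *The map $(v,\pi)\mapsto\mathrm{op}_v(\pi)$ and the leaf values are computable in polynomial time.*

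Choose a prime $q\in[12k,24k]$. We use $n$ address coordinates $x_j$. For each level $i\le k$ we also use a coordinate $\tau_i$ and coordinates $x_{i,e}$ indexed by $e\in\mathbb F_q^2$. Thus $d=n+k(q^2+1)$.

Let $\eta=d^{-20}$, let $\Lambda\in[d^{42},2d^{42})$ be a power of two, and set $R_i=\Lambda^{2i}$. A point $x$ determines a path $v_1,\dots,v_{k+1}$ through
$$a_j=\lfloor qx_j\rfloor,\qquad t_i=\lfloor q\Lambda R_i\tau_i\rfloor\bmod q .$$
Let $\mathrm{sq}$ be the 1-periodic function equal to $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Write $V_i[e]=\mathrm{sq}(R_ix_{i,e})\,z_{i,e}$.

For each of the $q^4$ polynomials $\pi$ of degree at most 3, let $c_\pi\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of its graph. These are unit vectors with pairwise inner products at most $3/q$.

Put $\alpha=1/(k^2\sqrt q)$ and $\mu_i=\alpha\,i(i-1)/2$. Define $H$ by $H(0)=0$ and $H'(s)=\min\{1,(3s/\alpha-1)_+\}$. Set
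$$W=\sum_{i=2}^k\mu_i\sum_\pi H\Big(c_\pi\cdot V_i-\sqrt q\,V_{i-1}[t_{i-1},\mathrm{op}_{v_i}(\pi)]\Big)-\mu_{k+1}\sqrt q\,V_k[t_k,F(v_{k+1})].$$
This expression uses $F$ only at the leaves. It is constant in $x$ on the cells of the grid with $q$, $2R_i$ and $q\Lambda R_i$ intervals in the coordinates $x_j$, $x_{i,e}$ and $\tau_i$. Let $\zeta$ be the cutoff of this grid, and set
$$L=\tfrac12|z|^2+\zeta W .$$
Let $P$ be the field with $V_i=i\alpha\,c_{\pi_{v_i}}$ for all $i$, and all other components zero.

**Lemma 10.** *For large $n$, we have $L\in\mathcal L(d,d^3,2^d)$ and $\|\nabla u^\star-P\|\le d^{-4}$. Part (a) of Theorem 4 holds for this $L$.*

**Proof of Theorem 4(b).** Let $h=\Lambda^{-3}$ and suppose $\|\Phi-u^\star\|\le hd^{-4}$. For each $e\in\mathbb F_q^2$, form the difference quotient of $\Phi$ in $x_{1,e}$ with step $h$.

Outside a set of measure $2q^2/\Lambda$, none of these steps leaves its grid cell. On the remaining set, Lemma 10 and Jensen's inequality show that each quotient is within $3d^{-4}$ of $P_{1,e}$ in $L^2$. Chebyshev's inequality then shows that all quotients are accurate to $1/(4d)$ on a set of measure at least $0.99$.

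Now $|P_{1,e}|=1/(k^2q)\ge1/d$ if $e$ lies on the graph of $\pi_a$, and $P_{1,e}=0$ otherwise. Thresholding the absolute quotients at $1/(2d)$ therefore recovers $\pi_a$, and hence $F(a)$.

Evaluating $\Phi$ with $O(S^2)$ bits of precision preserves these decisions. Choosing $x$ at random in the address cell of $a$ thus gives a randomized circuit of size $S^{O(1)}$. It computes $F(a)$ with probability at least $0.99$ for uniform $a$.

Given $a_0\in\{0,1\}^n$, run this circuit at $a_0+ta'$ for all $t\ne0$, with $a'$ uniform. With probability at least $0.96$, fewer than a quarter of the answers are wrong. The restriction of $F$ to this line has degree at most $n\le q/12$, so Berlekamp–Welch decoding recovers $F(a_0)$. Take the majority of $O(n)$ repetitions, and fix random bits that work for all $2^n$ inputs. ∎

## 7 Conclusion and Future Work

For uniformly convex variational problems, passing from the equation to its solution costs a factor $d^{\Theta(\sqrt\kappa\log(1/\epsilon))}$ in the worst case. Bounded conditioning gives quasi-polynomial networks with no structural assumption. Polynomial conditioning permits a cost exponential in a power of the dimension.

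The main remaining case is fixed $\kappa$ with $K$ polynomial in $d$, where we have only the quasi-polynomial upper bound. It would also be useful to obtain the sharp exponent of Theorem 3 for Lagrangians that have small ReLU networks, under a standard complexity assumption.

## Appendix A: Proofs from Section 6.1

### A.1 Proof of Lemma 1

For any $\xi,\xi'$ we have $A(\xi)-A(\xi')=G(\xi-\xi')$ for a symmetric matrix $G$ with spectrum in $[\frac12,2\kappa]$. To see this, average the Hessian of a mollification over the segment and pass to a limit.

Increments of $\mathcal R$ and $\mathcal C$ are therefore obtained by applying $(I+\kappa^{-1/2}G)^{-1}$ and $(I-\kappa^{-1/2}G)(I+\kappa^{-1/2}G)^{-1}$. Their norms are at most $1$ and $\rho$. Since $\mathcal R(\kappa^{-1/2}A(0))=0$, we also get $|\mathcal R(w)|\le|w|+1$.

The Euler–Lagrange equation says that $\Pi A(U)=0$. Hence $\frac12\|U\|^2\le\langle A(U)-A(0),U\rangle\le\|U\|$, and $\|A(U)\|\le1+4\kappa$. The remaining claims follow from $\mathcal Cw^\star=U-\kappa^{-1/2}A(U)$ and the orthogonality of $U$ and $A(U)$. ∎

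### A.2 Proof of Lemma 2

The periodic distribution $f=g_0^e-\sum_j\partial_jg^e_j$ is odd in each variable, with sine coefficients $\langle g,J\varphi_l\rangle$. Therefore $\Pi_tg=\int_t^\infty e^{-s}Je^{s\Delta}f\,ds$. Differentiating the heat kernel gives, for a standard Gaussian vector $Z$,
$$\Pi_tg=\int_t^\infty e^{-s}\,\mathbb E\big[G_s(Z)\,g^e(\cdot+\sqrt{2s}Z)\big]ds,\qquad G_s(Z)=\begin{pmatrix}1&-Z^\top/\sqrt{2s}\\ Z/\sqrt{2s}&(I-ZZ^\top)/(2s)\end{pmatrix}.$$
Since $\mathbb E|G_s|\le Cd(1+1/s)$, the total mass $\int_t^\infty e^{-s}\mathbb E|G_s|\,ds$ is at most $\sigma$.

Sampling in proportion to this mass writes $\Pi_tg=\mathbb E[B\,g^e(\cdot+h)]$ with $|B|\le\sigma$. The law of $h$ is invariant under sign changes of the coordinates. As $|g^e|$ is periodic and even in each variable, this implies
$$\mathbb E\|g^e(\cdot+h)\|^2=\|g\|^2.\tag{5}$$
An average of $M$ independent samples has mean square error at most $\sigma^2\|g\|^2/M$. Choose a realization attaining this bound, and reduce its shifts modulo 2. ∎

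### A.3 Proof of Lemma 3

Let $o$ be the center of $\Omega$. For $\delta\le1/2$ and $|h|_\infty\le\delta/2$, the map $T_hx=o+(1-\delta)(x-o)+h$ sends $\Omega$ into itself. Let $v_h=u^\star\circ T_h^{-1}$, extended by zero. Since $\tilde L(x,0)=0$,
$$\mathcal E(v_h)=(1-\delta)^d\int_\Omega\tilde L\Big(T_hx,u^\star,\frac{\nabla u^\star}{1-\delta}\Big)dx\le\mathcal E(u^\star)+Cd\kappa K\delta .$$
The inequality uses Definition 1, $|T_hx-x|\le\delta\sqrt d$ and $\|U\|\le2$. Choose $\delta=c\eta^2/(d\kappa K)$. Strong convexity then gives $\|Jv_h-U\|\le\eta/4$ for all such $h$.

The function $v_0$ vanishes within distance $\delta/2$ of the boundary, so $(Jv_0)^e(\cdot-h)=Jv_h$ on $\Omega$. Also $\Pi_tJv_0=e^{-t}\,\mathbb E(Jv_0)^e(\cdot+\sqrt{2t}Z)$. The event $|\sqrt{2t}Z|_\infty>\delta/2$ has probability at most $8dt/\delta^2$. Applying Cauchy–Schwarz and (5) on that event, we get
$$\|\Pi_tU-U\|\le\|U-Jv_0\|+\|\Pi_tJv_0-U\|\le\frac\eta2+2t+\frac{C\sqrt{dt}}\delta\le\eta .\qquad∎$$

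## Appendix B: Proofs from Sections 6.2 and 6.3

### B.1 Proofs of Lemmas 4 and 5

Both $Q$ and $\nabla_zL(\cdot,\nabla u^\star)$ are divergence-free. By strong convexity in $z$,
$$\|\nabla(v-u^\star)\|^2\le\langle\nabla_zL(\cdot,\nabla v)-Q,\nabla(v-u^\star)\rangle\le(\kappa+1)\delta\,\|\nabla(v-u^\star)\| .$$
Lemma 4 follows from the triangle inequality.

For Lemma 5, the function $\zeta\phi$ is Lipschitz on each cell and vanishes on its boundary, so it lies in $H_0^1$. Moreover, $\nabla(\zeta\phi)-P=(\zeta-1)P+\phi\nabla\zeta$ has norm at most $B\sqrt\eta+2B\eta$. ∎

### B.2 A Property of Moreau Envelopes

By (2), $h_i$ is 2-Lipschitz, and so is $\ell_i$ whenever it is used. For a convex 2-Lipschitz $\psi$, the envelope of $\mu_i\psi$ is convex with a $\lambda$-Lipschitz gradient. This gradient equals $\lambda(z-z')$, where the minimizer $z'$ satisfies $|z-z'|\le2\mu_i/\lambda$.

Suppose that $\psi_i=\max(h_i,\ell_i)$ and $h_i(z)-\ell_i(z)\ge8\mu_i/\lambda$. Then $h_i\ge\ell_i$ at the minimizer for $\mu_ih_i$, so that point is also the minimizer for $\mu_i\psi_i$. The same argument applies with the two functions exchanged. Thus:

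$(*)$ *If one of $h_i,\ell_i$ exceeds the other at $z$ by at least $8\mu_i/\lambda$, then $\nabla W_i(z)$ is the gradient of the envelope of $\mu_i$ times the larger function.*

### B.3 Proof of Lemma 6

*Membership in the class.* The functions $W_1,\dots,W_k$ depend on disjoint sets of components of $z$, and $W_{k+1}$ is linear. Their sum is therefore convex with a $(\kappa-1)$-Lipschitz gradient.

Each $\psi_i$ is nonnegative and vanishes at $0$. Hence $L(x,0)=0$ and $|\nabla L(x,0)|\le\frac12\sqrt{1+\theta}\le1$.

The gradient of $\sum_iW_i$ is bounded by $k+1$ and is constant in $x$ on each cell. So $\nabla L$ is Lipschitz in $x$ with constant $2(k+1)dn_k/\eta$, uniformly in $z$. This is at most $2^d$, because $\log n_k\le b+Ck\log(d/\epsilon)\le Cd^{1/4}$.

*Regular points.* The $m$ phases in block $i$ are independent and uniform modulo 1, because $R_i$ is an integer and the $\tau_{ij}$ are uniform. By Hoeffding's inequality, $(g_{ij})_j\notin\mathcal G$ on a set of measure at most $2e^{-2\theta^4m}\le\eta$.

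Within a cell, each phase varies by at most $\sqrt{2(D+1)}R_i/n_i$. Hence $(g_{ij})_j\ne\gamma(v_{i+1})$ on a set of measure at most $4m\sqrt{2(D+1)}\,\eta/d^2\le\eta$. Summing over $i$ and including the cutoff gives $(2k+1)\eta$.

*The flux.* At a regular point, the vector $z=P(x)$ has $p_i=\alpha_ir_i$ and $w_{i-1}=\nu\alpha_i\gamma(v_i)$. By (2),
$$r_i\cdot p_i\ge(1-\theta)\alpha_i,\qquad\gamma(v_i)\cdot w_{i-1}\le(\nu+\theta)\alpha_i,\qquad h_i\le6\theta\alpha_i .$$
Since $16\beta(\beta+2)\le\kappa-1$, we obtain
$$\ell_i-h_i\ge(1-\nu-8\theta)\alpha_i-\frac{8\mu_i}\lambda=\frac{\mu_i}{\beta(\beta+2)}-\frac{8\mu_i}\lambda\ge\frac{8\mu_i}\lambda .$$
By $(*)$, $\nabla W_i=\mu_i\nabla\ell_i$. Using (1), the $(i,j)$ components of $\nabla_zL(x,P)$ are
$$g_{ij}\big(\alpha_i-\mu_{i+1},\ (\alpha_i+\mu_i)s_{v_i,j}\big)=(\alpha_i+\mu_i)\,g_{ij}\,(-1,s_{v_i,j}).$$

Define $Q$ by the right-hand side on all of $\Omega$, with its other components zero. The node $v_i$ does not depend on block $i$, and $(-1,s)\cdot(1,s)=0$ for a unit vector $s$. Each of these terms is therefore constant along its own direction, and $\operatorname{div}Q=0$.

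The fields $P$, $Q$ and $\nabla\sum_iW_i$ are bounded by $d$. Consequently
$$\|\nabla_zL(\cdot,P)-Q\|\le3d\sqrt{(2k+1)\eta}.$$

*The potential.* Let $G$ be the periodic primitive of $g$ with $G(0)=0$, and put
$$\phi_i=\frac{\alpha_i}{R_i}\sum_jG\big(R_i(\tau_{ij}+s_{v_i,j}\cdot x_{ij})\big).$$
Consider the grid of order $n_{i-1}$ that cuts only the address coordinate and the earlier blocks. On this grid, the cellwise gradient of $\phi_i$ is block $i$ of $P$, and $|\phi_i|\le d/R_i$. Applying Lemma 5 and summing over $i$ gives $v\in H_0^1$ with $\|\nabla v-P\|\le3kd\sqrt\eta$.

Lemma 4 now applies with $\delta=d^2\sqrt\eta\le\epsilon d^{-3}$. ∎

### B.4 Proof of Lemma 7

The leaf label determines $W_{k+1}$. Let $i\le k$. If $v_i$ is opened, the response contains its label and secrets. The secrets determine $\gamma(v_{i+1})$, so $W_i$ is known.

If $v_i$ is not opened and $\ell_i$ is used, then
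$$r_i\cdot p_i\le\theta\sum_j|\gamma_j(v_{i+1})|\,|p_{ij}|\le2\theta|p_i|.$$
Hence $\ell_i\le h_i-8\mu_i/\lambda$. By $(*)$, $\nabla W_i(z)$ is the gradient of the envelope of $\mu_ih_i$. The same is true by definition if $\ell_i$ is not used. That envelope involves no secrets. ∎

### B.5 Proof of Lemma 8

Describe a lucky node $v$ by a *record* containing:

- its level, and the index of the first query whose path contains it;
- the index of the first query that opens it, and an index $j$ satisfying (3) for that query;
- a string of $b$ bits, padded if necessary, giving the $j$th label entries of its previously opened children in the order of their first opening.

There are at most $(4^b)^2km2^b\le2^{6b}$ possible records.

Fix a list of $l$ records. We simulate the strategy, drawing each secret only when it is needed. At the first index in a record, mark the node at the stated level of the current path. Abort if that node was visited by an earlier query or is marked twice.

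Until the second index in the record, report the marked node as unopened. Supply the $j$th label entries of its opened children from the bit string, and abort if the string runs out. At the second index, before responding, test whether the path contains the node and whether (3) holds for $j$. Abort if the test fails. Otherwise treat the node truthfully from then on.

The secret $s_{v,j}$ is not used before its test. By Hoeffding's inequality, each test passes with conditional probability at most $2e^{-\theta^2D/2}$.

If the true run has $l$ lucky nodes, the simulation with their records reproduces that run and passes all $l$ tests. The probability of this event is therefore at most
$$\big(2^{6b+1}e^{-\theta^2D/2}\big)^l .$$
Finally, $\kappa\le d^{1/6}$ gives $\theta^2D\ge cd^{1/3}$, while $b=\lceil d^{1/4}\rceil$. The base is at most $1/2$ for large $d$. ∎

## Appendix C: Proofs from Section 6.4

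### C.1 Proof of Lemma 9

Express membership in $\mathsf A$ by a polynomial-size quantified CNF formula with $n$ free variables. Replace the occurrences of each variable by fresh, innermost existential copies, joined to the original by a cycle of implications. Every variable now occurs at most three times. The product of the arithmetized clauses then has degree at most 3 in each variable.

Eliminate the quantifiers from the inside out, using $f|_0f|_1$ for $\forall$ and $1-(1-f|_0)(1-f|_1)$ for $\exists$. At the start and after each elimination, apply $f\mapsto(1-X)f|_{X=0}+Xf|_{X=1}$ to every remaining variable $X$. No individual degree exceeds 3, and the final polynomial is multilinear.

Number these $k$ operations from the outside in, so that operation $i$ turns $f_i$ into $f_{i-1}$. Start from the assignment $a$, and let $t_i$ overwrite the variable on which operation $i$ acts. Define $F(a,t_1,\dots,t_i)$ as the value of $f_i$ at the resulting assignment. For a node $v$ at level $i$, let $\mathrm{op}_v(\pi)$ apply operation $i$ to $\pi(0)$ and $\pi(1)$, at the assignment of $v$. All three properties follow. ∎

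### C.2 Proof of Lemma 10

*Membership in the class.* The function $W$ is convex, and $W(x,0)=0$. Since $\mu_{k+1}\sqrt q\le1$ and $d\ge kq^2$, we have
$$|\nabla W(x,0)|\le1,\qquad|\nabla W|\le3d^2,\qquad\nabla^2W\preceq3k^3q^4(1+q)I\preceq(d^3-1)I .$$
The Lipschitz constant of $\zeta\nabla W$ in $x$ is $d^{O(k)}$. This is at most $2^d$ for large $n$, because $d\ge k^3$.

*The flux.* Evaluate $\nabla W$ at $P$. For $\pi=\pi_{v_i}$ we have $\mathrm{op}_{v_i}(\pi)=F(v_i)=\pi_{v_{i-1}}(t_{i-1})$. The argument of $H$ is then $i\alpha-(i-1)\alpha=\alpha$, so $H'=1$. For every other $\pi$, the argument is at most $3i\alpha/q\le\alpha/4$, because $V_{i-1}\ge0$. For those terms $H'=0$.

Since $\mu_{i+1}=\mu_i+i\alpha$, block $i$ of $P+\nabla W(P)$ equals, in the variables $V_i$,
$$\mu_{i+1}\Big(c_{\pi_{v_i}}-\sqrt q\,\mathbf 1_{\{(t_i,\pi_{v_i}(t_i))\}}\Big).$$
Its average over $t_i$ is zero. The flux component in direction $x_{i,e}$ thus has the form $f(\Lambda R_i\tau_i)\,\mathrm{sq}(R_ix_{i,e})$. Here $f$ is 1-periodic, has mean zero, is bounded by 1, and depends otherwise only on $v_i$ and $e$.

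Let $\bar f$ be the periodic primitive of $f$ vanishing at 0. Let $\tilde s$ be a periodic, $(4/\eta)$-Lipschitz function with values in $[-1,1]$ that equals $\mathrm{sq}$ outside a fraction $\eta$ of its period. Consider the field whose components in the directions $x_{i,e}$ and $\tau_i$ are
$$f(\Lambda R_i\tau_i)\,\tilde s(R_ix_{i,e})\qquad\text{and}\qquad-\Lambda^{-1}\bar f(\Lambda R_i\tau_i)\,\tilde s'(R_ix_{i,e}).$$
It is divergence-free and lies within $3\sqrt\eta$ of that flux component in $L^2$. Let $Q$ be the sum of these fields over $i$ and $e$. Accounting for $\zeta$, we get $\|\nabla_zL(\cdot,P)-Q\|\le6d^2\sqrt\eta$.

*The potential.* Block $i$ of $P$ is the cellwise gradient of
$$\phi_i=\frac{i\alpha}{R_i}\sum_ec_{\pi_{v_i}}[e]\operatorname{dist}(R_ix_{i,e},\mathbb Z)$$
on the grid that determines $v_i$. This grid has order at most $qR_i/\Lambda$, so Lemma 5 applies with $B=1$. Lemma 4, with $\delta=6d^2\sqrt\eta=6d^{-8}$, gives $\|\nabla u^\star-P\|\le d^{-4}$.

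*The network.* The triangle wave $\operatorname{dist}(2^lx,\mathbb Z)$ on $[0,1]$ is computed by composing $O(l)$ tent maps [21]. Adding a function with $O(q)$ affine pieces handles the frequencies $q2^l$. Hence $\zeta$ has an exact ReLU network of polynomial size.

Let $\omega=1/(Bd^4)$, and consider the points where $\zeta\ge\omega$. There, ramps of slope $d^{O(1)}B$ recover $a$, the $t_i$ and the signs $\mathrm{sq}$ exactly. The ramps are applied to the address coordinates, the triangle waves and their quarter-period shifts.

ReLU units simulate the Boolean circuits for $\mathrm{op}$ and for the leaf values. For $|z|\le B$, they also multiply components of $z$ exactly by signs and bits, as in Section 6.1. Since $H'$ is piecewise linear, this computes $\nabla W$ exactly at these points.

Clip the result to $[-3d^2,3d^2]^d$, and multiply it by $\zeta$ using the approximate product of [21], whose size is logarithmic in the inverse accuracy. Where $\zeta<\omega$, both the true and the computed products have norm $O(d^{5/2}\omega)$. Adding $z$ gives the required approximation of $\nabla L$, with size $(d\log B)^{C}$. ∎
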